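# A Direct Proof of Identifiability Beyond Irreducibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture proportion estimation (MPE) asks what fraction of a mixture comes from one observed component. Zhu et al. (2023) showed that a tight upper bound on the class posterior determines this fraction, even when the usual *irreducibility* assumption fails. Their proof passes through a likelihood ratio formula for the maximal proportion and through a second identifiability theorem. In this paper, we give a proof that needs neither: we multiply the hypothesis by the mixture density and integrate over one level set of the posterior. The argument starts from the definitions, takes a few lines, and yields the second theorem as a by-product.

## 1. Introduction

Suppose that three probability distributions are related by

$$F=(1-\kappa^*)G+\kappa^*H,\qquad 0\le\kappa^*\le1. \tag{1}$$

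In mixture proportion estimation (MPE), one sees samples from $F$ and $H$ and seeks the weight $\kappa^*$. The problem arises, for instance, when a classifier must be trained on positive and unlabeled data (Elkan & Noto, 2008).

The pair $(F,H)$ does not determine $\kappa^*$. The standard remedy, due to Blanchard et al. (2010), is to assume that $G$ is *irreducible*, meaning that it contains no positive proportion of $H$. Yao et al. (2022) studied how to reduce the bias when this assumption fails. Zhu et al. (2023) then proved that $\kappa^*$ is recovered exactly after subsampling $F$ with a tight upper bound on the posterior. This is their main theorem (Theorem 3.2 below) and the basis of their SuMPE algorithm. Hirose et al. (2026) obtain identifiability from a different assumption, conditional independence. The only earlier proof of Theorem 3.2 that we know of is the original one, which we discuss in Sec. 4.

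This work derives that theorem and its companion, Theorem 3.1, from a single chain of inequalities. The idea is that one test set suffices to bound a maximal proportion from above, and the hypothesis already supplies such a set. No result from the MPE literature is assumed. Complete proofs are in Appendix A.

## 2. Problem Setup and Background

Let $F,G,H$ satisfy Eqn. (1) on a measurable space $\mathcal X$, with densities $f,g,h$ with respect to a measure $\mu$. All sets and functions are measurable, and relations between functions are understood $\mu$-almost everywhere. Write $E_H=\{x:h(x)>0\}$. A subset of $E_H$ is $\mu$-null exactly when it is $H$-null.

### 2.1. Maximal Proportion

**Definition 2.1** (Blanchard et al., 2010). The *maximal proportion* $\kappa(Q|H)$ of $H$ in a distribution $Q$ is the supremum of those $k\in[0,1]$ for which $Q=(1-k)G'+kH$ with $G'$ a distribution.

Such a decomposition says precisely that $Q-kH$, which has total mass $1-k$, is a nonnegative measure. (To get $G'$, normalize this measure if $k<1$, and take any distribution if $k=1$.) The definition therefore reads

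$$\kappa(Q|H)=\sup\{k\ge0: Q\ge kH\}. \tag{2}$$

### 2.2. Posterior Probability

Let $Y=1$ indicate that a draw $X\sim F$ came from $H$. As in Zhu et al. (2023), the posterior $\eta(x)=P(Y=1|X=x)$ is defined to be $\kappa^*h(x)/f(x)$ where $f(x)>0$, and $0$ elsewhere. Since $0\le\kappa^*h\le f$, in both cases

$$\eta f=\kappa^*h. \tag{3}$$

## 3. Identifiability from One Level Set

Fix a set $A\subseteq E_H$ with $\mu(A)>0$, and put

$$s=\operatorname*{ess\,sup}_{x\in A}\eta(x).$$

Zhu et al. (2023) call $A$ "non-empty". Positive measure is implicit in their use of $s$, and Appendix B.1 shows that no case is lost by saying so. We keep their numbering for the next three statements.

**Theorem 3.1** (Local Supremal Posterior; Zhu et al., 2023). *With $A$ and $s$ as above,*

$$\kappa^*=s\cdot\inf_{S\subseteq A:\,H(S)>0}\frac{F(S)}{H(S)}=s\cdot\operatorname*{ess\,inf}_{x\in A}\frac{f(x)}{h(x)}.$$

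The main theorem concerns subsampling. If a draw $x$ from $F$ is kept with probability $\alpha(x)$, the kept draws follow the distribution $\widetilde F$ with density

$$\widetilde f=\frac{\alpha f}{c},\qquad c=\int\alpha f\,d\mu. \tag{4}$$

This definition presupposes $c>0$. When $\alpha\ge\eta$ and $\kappa^*>0$ that is automatic, since Eqn. (3) gives $c\ge\kappa^*$.

**Theorem 3.2** (Tight Posterior Upper Bound; Zhu et al., 2023). *Suppose that*

$$\eta\le\alpha\le1\ \text{ on }\mathcal X,\qquad \alpha\le s\ \text{ on }A. \tag{5}$$

*Then $\kappa^*=c\cdot\kappa(\widetilde F|H)$.*

Without the second half of Eqn. (5), two inequalities remain.

**Corollary 3.3** (Zhu et al., 2023). *If $\eta\le\alpha\le1$, then $\kappa^*\le c\cdot\kappa(\widetilde F|H)\le\kappa(F|H)$.*

The intuition for our proof is as follows. Given $r>1$, consider the part $B$ of $A$ where the posterior is at least $s/r$. There the acceptance function is squeezed:

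$$\eta\le\alpha\le s\le r\eta.$$

Hence at least a fraction $1/r$ of the mass kept in $B$ already comes from $H$. This leaves no room to increase the weight of $H$ by more than a factor $r$, and $r$ can be taken arbitrarily close to $1$.

Such a squeeze is also necessary, so the proof uses exactly what the conclusion requires.

**Proposition 3.4.** *Let $\kappa^*>0$ and $\eta\le\alpha\le1$. Then $\kappa^*=c\cdot\kappa(\widetilde F|H)$ if and only if $H(\{\alpha\le r\eta\})>0$ for every $r>1$.*

This condition can hold when no set $A$ satisfies Eqn. (5); see Appendix B.2.

## 4. Comparison with Previous Work

**The original proof.** Zhu et al. (2023, Appendices A.2 and A.3) reach Theorem 3.2 in three stages.

1. They quote the formula $\kappa(Q|H)=\operatorname{ess\,inf}_{E_H}q/h$, where $q$ is the density of $Q$. This formula has its own two-part proof (Blanchard et al., 2016, Sec. 4).
2. They prove Theorem 3.1. After setting aside $\kappa^*=0$, they check that $f>0$ on $A$ and convert the essential supremum of $h/f$ into the reciprocal of the essential infimum of $f/h$.
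3. They apply the first stage to $\widetilde F$ and bound $\operatorname{ess\,inf}_{E_H}\alpha f/h$ on both sides. The upper bound calls on the second stage.

The setwise half of Theorem 3.1 needs one more identity, $\inf_{S\subseteq A}F(S)/H(S)=\operatorname{ess\,inf}_A f/h$, which they use without proof.

**What is removed.** The original proof is elementary, but it evaluates two extremal quantities exactly in order to obtain one upper bound. We get that bound from one integral over $B$. Our proof of Theorem 3.2 thus contains no essential infimum, no inversion of a likelihood ratio, and no auxiliary theorem. It relies only on Eqns. (2) and (3), which restate definitions. Both halves of Theorem 3.1 come from the same set $B$, so the extra identity is not needed either.

**What is borrowed.** The lower bound, from $\alpha f\ge\eta f=\kappa^*h$, is that of Zhu et al. (2023). Proposition 3.4 is not stated there, but it can also be deduced from the expression in their third stage. The reading of Definition 2.1 as Eqn. (2) is standard; see Jain et al. (2016, Sec. 2.1). Testing a measure inequality on a level set is a classical device, used for density ratios by Dümbgen et al. (2021, Sec. 5.1), among others. In MPE terms, $B$ is an approximate version, for the subsampled mixture, of the anchor set of Scott (2015) and the pure top bin of Garg et al. (2021). Our contribution is the observation that this one set replaces the intermediate results.

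## 5. Conclusion

Both identifiability theorems of Zhu et al. (2023) follow from Bayes' rule on a set where the posterior is nearly maximal within $A$. The subsampling theorem needs no prior theory of the maximal proportion, and its direct proof shows exactly which posterior upper bounds remove the bias.

## A. Proofs

### A.1. Proof of Theorems 3.1 and 3.2

**Theorem.** *Let $A\subseteq E_H$ have positive measure, and let $s=\operatorname{ess\,sup}_A\eta$. Then $\kappa^*$ equals each of*

$$c\cdot\kappa(\widetilde F|H),\qquad s\cdot\operatorname*{ess\,inf}_{A}\frac fh,\qquad s\cdot\inf_{S\subseteq A:\,H(S)>0}\frac{F(S)}{H(S)},$$

*where the first quantity is formed from any $\alpha$ satisfying Eqn. (5).*

*Proof.* It suffices to place each quantity in $[\kappa^*,r\kappa^*]$ for every $r>1$. Let

$$B=\{x\in A:\eta(x)\ge s/r\}.$$

By the definition of $s$, we have $H(B)>0$ (if $s=0$, then $B=A$). Multiplying $\eta\le\alpha\le s\le r\eta$ by $f$ and using Eqn. (3) gives

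$$\kappa^*h\ \overset{\text{on }\mathcal X}{\le}\ c\widetilde f\ \overset{\text{on }A}{\le}\ sf\ \overset{\text{on }B}{\le}\ r\kappa^*h. \tag{6}$$

*Theorem 3.2.* The first inequality says that $\widetilde F\ge(\kappa^*/c)H$. Conversely, if $\widetilde F\ge kH$, then integrating Eqn. (6) over $B$ gives

$$ck\,H(B)\le c\widetilde F(B)\le r\kappa^*H(B),$$

so $ck\le r\kappa^*$. By Eqn. (2), $\kappa^*\le c\cdot\kappa(\widetilde F|H)\le r\kappa^*$.

*Theorem 3.1.* Since $\eta\le s$ on $A$, Eqn. (6) also holds with no $\alpha$ and with the term $c\widetilde f$ omitted: $sf\ge\kappa^*h$ on $A$, and $sf\le r\kappa^*h$ on $B$. Dividing these two inequalities by $h$ places the second quantity in $[\kappa^*,r\kappa^*]$. Integrating them, over an arbitrary $S\subseteq A$ and over $B$ respectively, does the same for the third. $\square$

### A.2. Proof of Corollary 3.3

**Corollary.** *If $\eta\le\alpha\le1$, then $\kappa^*\le c\cdot\kappa(\widetilde F|H)\le\kappa(F|H)$.*

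*Proof.* Multiplying the hypothesis by $f$ gives $\kappa^*H\le c\widetilde F\le F$. Thus $\widetilde F\ge(\kappa^*/c)H$, and $\widetilde F\ge kH$ implies $F\ge ckH$. Now apply Eqn. (2). $\square$

### A.3. Proof of Proposition 3.4

**Proposition.** *Let $\kappa^*>0$ and $\eta\le\alpha\le1$. Then $\kappa^*=c\cdot\kappa(\widetilde F|H)$ if and only if $H(\{\alpha\le r\eta\})>0$ for every $r>1$.*

*Proof.* Put $B_r=\{\alpha\le r\eta\}$, so that $c\widetilde f\le r\kappa^*h$ on $B_r$. If $H(B_r)>0$ for every $r>1$, the argument for Theorem 3.2 applies with $B_r$ in place of $B$.

Suppose instead that $H(B_r)=0$ for some $r>1$. Then $c\widetilde f\ge r\kappa^*h$, because $\alpha>r\eta$ off $B_r$ and $h=0$ almost everywhere on $B_r$. By Eqn. (2), $c\cdot\kappa(\widetilde F|H)\ge r\kappa^*>\kappa^*$. $\square$

## B. More about the Hypotheses

### B.1. Null Sets

Suppose that $A$ is non-empty but $\mu(A)=0$. The usual convention gives $s=-\infty$. No function then meets the pointwise requirement $\eta(x)\le\alpha(x)\le s$ on $A$ imposed by Zhu et al. (2023), so their Theorem 3.2 holds vacuously. In Theorem 3.1, every ratio $F(S)/H(S)$ has denominator zero, and the statement is undefined.

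One might instead set $s=\eta(x_0)$ for a null singleton $A=\{x_0\}$. The density formula of Theorem 3.1, read pointwise, is then just Eqn. (3) at $x_0$. Theorem 3.2, however, becomes false. Let $G=H$ be uniform on $[0,1]$ and let $\kappa^*<1$, so that $\eta\equiv\kappa^*$. Take $\alpha(x_0)=\kappa^*$ and $\alpha=1$ elsewhere. Then $c=1$ and $\widetilde F=H$, so $c\cdot\kappa(\widetilde F|H)=1\ne\kappa^*$.

### B.2. Tightness Only in the Limit

On $\mathcal X=\{1,2,\dots\}$ with counting measure, let

$$f(n)=2^{-n},\qquad \eta(n)=\frac1{n+1},\qquad \alpha(n)=\frac1n.$$

This is a mixture with $\kappa^*=\sum_n\eta(n)f(n)\in(0,1)$, $h=\eta f/\kappa^*$ and $g=(1-\eta)f/(1-\kappa^*)$. A set $A$ with least element $m$ has $s=1/(m+1)<\alpha(m)$, so Eqn. (5) fails for every non-empty $A$. Nevertheless $\alpha(n)/\eta(n)\to1$ and $h>0$ everywhere, so Proposition 3.4 gives $\kappa^*=c\cdot\kappa(\widetilde F|H)$.
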